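# Exact Information-theoretic Limits for Community Detection in the Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when all node labels can be recovered in the two-community Latent Space Model, for which Ke and Honorio gave a non-recoverability condition through Fano's inequality. Recovery is possible if and only if a single node fails to have a majority of its neighbors in its own community with probability $o(1/n)$. The dimension, separation and spread of the communities may depend on $n$ in any way, provided that the edge density stays bounded away from one. Whenever recovery is possible, a polynomial-time algorithm achieves it. We derive explicit thresholds in three regimes, and we extend the impossibility result to the dynamic version of the model.

## 1 Introduction

Many network models explain links by hidden features: individuals with similar features are more likely to interact [10]. Community detection asks whether the groups behind these features can be read off the network. The most demanding form of the question is exact recovery, in which every node must be labelled correctly [1].

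For the Stochastic Block Model (SBM) the answer is known [2, 15]. The Latent Space Model (LSM) is harder, because edges remain dependent given the labels. A node can be misclassified because its edges are unlucky, because its latent vector lies between the communities, or because that vector lies so far out that the node has few neighbors. These effects interact.

Ke and Honorio [11] proved non-recoverability conditions for several network models. Their condition for the SBM is superseded by [15]. For the LSM, their Theorem 2 has no matching positive result, and they asked for a polynomial-time algorithm with statistical guarantees.

In this paper, we replace that theorem by a necessary and sufficient condition, and we give an algorithm that succeeds whenever the condition holds. The condition leaves no gap, even in lower-order terms. It covers fixed and growing dimension, sparse and dense graphs, and vanishing and diverging latent variance. To our knowledge, no sharp threshold was previously published for this model.

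Table 1 places the results next to earlier ones, in the notation of Section 2.

**Table 1.** Conditions for exact recovery (S: static; UD: undirected dynamic).

| Type | Regime | Our result | Previous result | No. |
|---|---|---|---|---|
| S | General | Possible iff $nP_n\to0$ | Impossible under (2) [11] | Thm. 1 |
| S | Fixed $d,\sigma$ | Possible iff $m^2/\sigma^2-2\log n+\log\log n\to\infty$ | Impossible if $m^2\le c/n$ [11] | Cor. 1 |
| S | Weak separation | Threshold $s_1+s_2=1$ | Impossible under (2) [11] | Cor. 2 |
| S | Logarithmic degree | Threshold $(\sqrt\alpha-\sqrt\beta)^2=4e^{s-1}/(1+s)$ | Threshold $2$ in the SBM [2, 15] | Cor. 3 |
| UD | General | Impossible unless $nP_n\to0$ | Analogue of (2) [11] | Cor. 4 |

## 2 Static Network Models

### 2.1 Latent Space Model

Several related models have been analyzed since [11]. The closest work is by Gao, Ma and Yuan [7], on a sparse logistic inner-product model with fixed centers and latent variance $O(1/\log n)$. They obtain nearly optimal error rates, and they show that edge counting is the optimal test for one node given its edges and the other labels.

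For thresholded inner products of Gaussian mixture vectors, Li and Schramm [14] prove almost exact recovery. In that model, Fernandez and Zhu [6] prove exact recovery at moderate separation, under conditions with unspecified constants, and they identify isolated nodes as an obstruction. Sharp thresholds are also known for geometric models in which the positions are observed [8].

The preprint [12] states a sufficient condition for general latent models in terms of $p-q$ alone, with $p,q$ as below. That condition cannot suffice for the LSM. For fixed parameters $p-q$ is a constant, while a constant fraction of the latent vectors lies closer to the wrong center.

The following is the model of [11].

**Definition 1 (Latent Space Model).** Let $d\ge1$, $\mu\in\mathbb R^d\setminus\{0\}$ and $\sigma>0$. The labels $Y^*=(y_1,\dots,y_n)$ are independent uniform signs. Given the labels, the vectors $z_i\sim N_d(y_i\mu,\sigma^2I)$ are independent. Given these, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\exp(-\|z_i-z_j\|^2)$.

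Only $A$ is observed, and the parameters may depend on $n$. An estimator $\hat Y$ achieves *exact recovery* if $\mathbb P(\hat Y=\pm Y^*)\to1$.

Put $m=\|\mu\|$, $a=1+2\sigma^2$ and $\rho=2\sigma^2/a$. The mean edge probabilities within and across communities are
$$p=(1+4\sigma^2)^{-d/2},\qquad q=p\,e^{-4m^2/(1+4\sigma^2)}.$$
A node at $z$ is joined to a fresh node of label $\pm1$ with probability
$$p_\pm(z)=a^{-d/2}e^{-\|z\mp\mu\|^2/a}.$$
With $N=\lfloor n/2\rfloor$ and independent binomials, define
$$P_n=\mathbb E_{z\sim N_d(\mu,\sigma^2I)}\ \mathbb P\big(\mathrm{Bin}(N,p_+(z))\le \mathrm{Bin}(N,p_-(z))\big).\tag{1}$$

**Theorem 1.** *Consider any sequence of Latent Space Models with $\limsup q<1$.*

1. *If $nP_n\to0$, then Algorithm 1 achieves exact recovery. It runs in time polynomial in $n$ and uses no parameter except $\sigma$.*
2. *If $\liminf nP_n>0$, then every estimator has $\liminf\mathbb P(\hat Y\ne\pm Y^*)>0$.*
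3. *If $nP_n\to\infty$, then every estimator has $\mathbb P(\hat Y\neq\pm Y^*)\to1$.*

*In particular, exact recovery is possible if and only if $nP_n\to0$.*

For comparison, Theorem 2 of [11] concludes $\mathbb P(\hat Y\ne Y^*)\ge1/2$ from
$$(4\sigma^2+1)^{-1-d/2}m^2\le\frac{\log2}{2n}-\frac{\log 2}{n^2}.\tag{2}$$
That error probability is already forced by the symmetry $Y^*\mapsto-Y^*$, which is why we allow a global sign. Condition (2) implies $n(p-q)=O(1)$. By Lemma 3, part 3 applies under the much weaker condition $n(p-q)^2/p\le c\log n$.

### 2.2 Explicit Thresholds

When $\sigma$ does not vanish, two obstructions remain. One is a latent vector on the wrong side of the bisecting hyperplane, and the other is an isolated node.

**Corollary 1.** *If $\liminf\sigma>0$, exact recovery is possible if and only if*
$$\frac{m^2}{\sigma^2}-2\log n+\log\log n\to\infty\quad\text{and}\quad n\,\mathbb P\Big(\chi^2_d\ge\frac a{\sigma^2}\big(\log n-\tfrac d2\log a\big)\Big)\to0 .$$
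*For fixed $\sigma$, let $x_\sigma>1$ solve $x/a=1+\log(ax)$, and put $\alpha_\sigma=2/(\rho x_\sigma+\log a)$. The second condition holds if $\limsup d/\log n<\alpha_\sigma$ and fails if $\liminf d/\log n>\alpha_\sigma$.*

When the centers are close, the latent noise and the edge noise add.

**Corollary 2.** *Suppose that $\sigma\log n\to0$, $\limsup p<1$, and*
$$\frac{2\sigma^2\log n}{m^2}\to s_1\in(0,\infty),\qquad\frac{8p(1-p)\log n}{n(p-q)^2}\to s_2\in(0,\infty).$$
*Exact recovery is possible if $s_1+s_2<1$ and impossible if $s_1+s_2>1$.*

### 2.3 Stochastic Block Model

If $n,p,q$ are fixed and $d\to\infty$, the LSM converges to the SBM, and (1) converges to the quantity in the criterion of Mossel, Neeman and Sly [15]. Theorem 1 thus extends their criterion to finite latent dimension. At logarithmic degree, the geometry changes the threshold already at dimension $\log^3n$.

**Corollary 3.** *Let $p=\alpha\log n/n$ and $q=\beta\log n/n$ with fixed $\alpha>\beta>0$. Suppose that $\log^3n/d\to\kappa^2<\infty$, and put $s=\sqrt{1+\kappa^2}$. Exact recovery is possible if*
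$$(\sqrt\alpha-\sqrt\beta)^2>\frac{4e^{s-1}}{1+s},$$
*and impossible under the reverse strict inequality.*

## 3 Dynamic Network Models

The dynamic model of [11] lets each edge depend on earlier edges.

**Definition 2 (Dynamic Latent Space Model).** Generate labels and latent vectors as in Definition 1, and then generate the edges in lexicographic order. Given the past, $A_{ij}$ is Bernoulli with mean $f_{ij}\exp(-\|z_i-z_j\|^2)$, where $f_{ij}\in(0,1]$ is a prescribed function of the earlier edges.

**Corollary 4.** *Parts 2 and 3 of Theorem 1 hold in the Dynamic Latent Space Model for every choice of the functions $f_{ij}$.*

The choice $f_{ij}\equiv1$ shows that this is the best condition valid for all such functions.

## 4 Recovery Algorithm

The outline of an initial guess, a vote on held-out nodes and a final vote follows [15]. Semidefinite relaxations of modularity appear in [4], and their analysis here uses Grothendieck's inequality as in [9]. Passing labels through successive blocks goes back to [5].

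**Initial guess.** For a node set $S$ with adjacency matrix $A_S$, let
$$W=A_S-A_S\mathbf 1\mathbf 1^\top A_S/(\mathbf 1^\top A_S\mathbf 1).$$
Find unit vectors $v_j$ that maximize $\mathcal M(v)=\sum_{i,j}W_{ij}\langle v_i,v_j\rangle$ to within additive error $1$. Among the vectors $x=(\langle v_j,v_l\rangle)_{j\in S}$, $l\in S$, let $\mathrm{SDP}(S)$ be one that maximizes $x^\top Wx$.

**Cross-fitting.** A *classifier* is built from the graph on a training set $S$. It labels a node $i\notin S$ from the edges between $i$ and $S$.

To *cross-fit* a classifier on a set $V$ with $\ell$ folds, fix an anchor node and split the rest of $V$ into $\ell$ nearly equal parts. For each part, train on the other parts and classify that part and the anchor. Then multiply the labels of the part by the label given to the anchor.

> **Algorithm 1.** Here $\sigma_0>0$ is an absolute constant fixed in Appendix A.
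>
> *Centered vote.* Let $x=\mathrm{SDP}(S)$ and $\gamma=x^\top A_S\mathbf 1/\mathbf 1^\top A_S\mathbf 1$. Label $i$ by the sign of $\sum_{j\in S}A_{ij}(x_j-\gamma)$.
>
> *Relay vote.* Let $K=\lceil4\log n\rceil$, and take disjoint $S_1,\dots,S_K\subset S$ with $|S_j|=\lfloor n/(j+1)^2\rfloor$. Label $S_K$ by the signs of $\mathrm{SDP}(S_K)$. For $j=K,\dots,2$, give each node of $S_{j-1}$ the majority label of its neighbors in $S_j$. Give $i$ the majority label of its neighbors in $S_1$.
>
> *Coarse$(V)$.* Cross-fit on $V$ with four folds. Use the centered vote if $n^\rho\le\log^{100}n$, and the relay vote otherwise.
>
> *Balanced vote.* Compute Coarse$(S)$ and keep the first $\lfloor n/2-n/\log n\rfloor$ nodes of each estimated class. Give $i$ the majority label of its neighbors among them.
>
> *Output.* If $\sigma>\sigma_0$, return Coarse$([n])$. Otherwise, cross-fit the balanced vote on $[n]$ with $\lceil\log n\rceil$ folds.

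Folds and blocks are chosen by node index. Ties and undefined steps are resolved arbitrarily, and the analysis counts them as errors.

## 5 Concluding Remarks

Theorem 1 leaves out asymptotically complete graphs, in which $q\to1$. For the dynamic model we prove only impossibility, and a matching condition for a given family $f_{ij}$ would have to depend on that family. Models with more than two communities, or with unequal covariances, are natural next cases.

## Appendix A. Preliminary Estimates

Rotate so that $\mu=me_1$. Write $z=(t,z^\perp)$ and $z'=(-t,z^\perp)$. Let $k(z,x)=e^{-\|z-x\|^2}$ and $F_\pm=N_d(\pm\mu,\sigma^2I)$. Then
$$p_\pm(z)=\int k(z,x)\,dF_\pm(x)=p_\mp(z'),\qquad p_-/p_+=e^{-4tm/a}.$$
Unless stated otherwise, $z\sim F_+$. Put
$$L=\log n,\qquad \Delta=1-q/p,\qquad b=\mathbb P(t<0),\qquad G(x)=\mathbb P(p_+(z)\le x).$$

Throughout, $n$ is large and $\limsup q<1$. It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence, so we may assume that each case distinction holds for all $n$. Positive constants $c,C$ may depend on the subsequence, but not on $n$. We use the Bernstein, bounded-differences and Gaussian Poincaré inequalities in their standard forms [3].

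### A.1 Gaussian Estimates

**Lemma 1.**

(a) *$\mathbb P(t<m/L)\le Cb+n^{-2}$. If $\sigma\ge c$ and $m\ge\sigma$, then $\mathbb P(t<a/m)\le Cb$.*

(b) *If $b=O(1/n)$, then $m^2\ge(2-o(1))\sigma^2L$, $q/p\le n^{-\rho}$ and $\Delta\ge c\min(1,\rho L)$.*

(c) *If $t\ge0$, then $p_-\le q^{1/4}$. If $t\ge\gamma m$ with $0<\gamma\le1$, then $1-\sqrt{p_-/p_+}\ge\gamma\Delta/2$. If $t\le2m$, then $1-p_-/p_+\le4\Delta$.*

(d) *$G(\lambda x)\le2\lambda^{2/\rho}G(x)$ for $\lambda\ge1$.*

(e) *There is an absolute constant $C_0$ such that the following holds with $H=n^{C_0\sigma}$. Suppose $\sigma\le1/4$ and $p\ge n^{-2}$, and let $x\sim F_\pm$ be independent of $z$. With probability at least $1-n^{-10}$,*
$$p/H\le p_+(z)\le pH,\qquad e^{-\|z^\perp-x^\perp\|^2}\le pH.$$

*Proof.* The standard normal hazard rate is increasing, and it is at most $x+1$ at $x\ge0$. Integrate it over intervals of lengths $x/L$ and $2/(\rho x)$ ending at $x=m/\sigma$. This gives (a), after noting that the first probability is at most $n^{-2}$ if $x>3\sqrt L$.

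Part (b) follows from the Gaussian tail and $4\sigma^2/(1+4\sigma^2)\ge\rho$. Part (c) follows from the formulas for $p_\pm,p,q$ and from $a\le1+4\sigma^2\le\min(2a,a^2)$.

For (d), write $p_+=a^{-d/2}e^{-\rho U}$ with $U=\chi_d^2/2$. If $d=1$, the hazard bound gives, for real $w$ and $s\ge0$,
$$\mathbb P(U\ge w)\le e^{s+\sqrt{2s}}\,\mathbb P(U\ge w+s)\le2e^{2s}\,\mathbb P(U\ge w+s).$$
Conditioning on $d-1$ coordinates extends this to every $d$. Take $s=(\log\lambda)/\rho$.

In (e) we have $d\sigma^2=O(L)$. With probability $1-n^{-11}$, a chi-square variable with $d$ or $d-1$ degrees of freedom equals $d+O(\sqrt{dL}+L)$. Hence $-\log p$, $-\log p_+(z)$ and $\|z^\perp-x^\perp\|^2$ all equal $2d\sigma^2+O(\sigma L)$, with absolute constants. ∎

Fix $\sigma_0=\min(1/4,1/(20C_0))$. Thus $H\le n^{1/20}$ when $\sigma\le\sigma_0$.

### A.2 Difference of Two Binomials

For $z$ with $t>0$, put
$$u=p_+(1-p_-),\qquad r=\sqrt{p_-(1-p_+)/u},\qquad h=u(1-r)^2 .$$
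We have $u\ge cp_+$ by Lemma 1(c), and $u(1+r)^2\le1$ by Cauchy–Schwarz. Also $r\le\sqrt{p_-/p_+}$ and $p_+-p_-=u(1-r^2)$. Therefore
$$\max\big\{c(\sqrt{p_+}-\sqrt{p_-})^2,\ (p_+-p_-)^2\big\}\le h\le C(p_+-p_-)^2/p_+ .\tag{3}$$

Let $\zeta=re^{\mathrm i\vartheta}$, where $\vartheta\in[-\pi,\pi]$ has the Poisson-kernel density $(1-r^2)/(2\pi|1-\zeta|^2)$. Put $\xi=u|1-\zeta|^2\in[h,1]$. For every integer $j$,
$$\mathbb E_\vartheta\zeta^j=\min(1,r^{2j}),\qquad \big(1+p_+(\zeta-1)\big)\big(1+p_-(\zeta^{-1}-1)\big)=1-\xi.\tag{4}$$

Given $z$, let $X_M=B-B'$, where $B\sim\mathrm{Bin}(M,p_+)$ and $B'\sim\mathrm{Bin}(M,p_-)$ are independent. By (4),
$$Q_M(z):=\mathbb E\min(1,r^{2X_M})=\mathbb E_\vartheta(1-\xi)^M\le e^{-Mh}.$$

**Lemma 2.**

(a) *Given $z$, we have $Q_M\le2\mathbb P(X_M\le0)$. For every integer $j$,*
$$\mathbb P(X_M\le j)\le\mathbb E\min(1,r^{2(X_M-j)})\le r^{-j}Q_M.$$

(b) *If $N-2n/L\le M\le N$, then $P_n-b\le\mathbb E[Q_M;t>0]\le C(P_n+n^{-2})$.*

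(c) *$P_n-b\le\mathbb E[e^{-Nh};t>0]\le C\sqrt L\,P_n+n^{-2}$.*

*Proof.* Exchanging the values of $B$ and $B'$ multiplies their joint probability by $r^{2X_M}$. Hence $Q_M=\mathbb P(X_M\le0)+\mathbb P(X_M<0)$. The middle term in (a) equals $\mathbb E_\vartheta\zeta^{-j}(1-\xi)^M$, which completes (a).

The lower bounds in (b) and (c) follow from (a), since $Q_M$ decreases in $M$. For the upper bound in (b), note that $(1-\xi)^M\le C(1-\xi)^N$ if $N\xi\le3L$, and $(1-\xi)^M\le n^{-2}$ otherwise.

For (c), the event $|\vartheta|\le(1-r)/\sqrt L$ has probability at least $c/\sqrt L$, and on it $\xi\le(1+1/L)h$. So $e^{-Nh}\le C\sqrt L\,Q_N$ whenever $Nh\le2L$. ∎

**Lemma 3.** *We have $P_n\ge b/2$, and $P_n\ge c_xG(x/n)$ for each fixed $x>0$. If $np\Delta^2\le cL$ with $c$ small enough, then $nP_n\to\infty$. If $\sigma$ is bounded below and $m\ge\sigma$, then for $0<\gamma\le1$,*
$$\mathbb E\big[(1+np_+)e^{-\gamma np_+}\big]\le C\gamma^{-C}G(1/n),\qquad P_n\le C\big(b+G(1/n)\big).\tag{5}$$

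*Proof.* The first two bounds come from the events $t<0$ and $B=0$.

For the next claim we may assume $b\le1/20$. The event $\{0<t\le2m,\ p_+\le2p\}$ then has probability at least $1/3$. On it $h\le Cp\Delta^2$, by (3) and Lemma 1(c). Now apply Lemma 2(c).

The expectation in (5) is at most $\sum_{l\ge1}(l+1)e^{-\gamma(l-1)}G(l/n)$, which Lemma 1(d) bounds as claimed. Finally, $h\ge cp_+$ when $t\ge a/m$, so Lemmas 1(a) and 2(c) give the last inequality. ∎

## Appendix B. Proof of Theorem 1, Parts 2 and 3

### B.1 Flipping One Node

Fix one of the two maps $(y,z)\mapsto(-y,z)$ and $(y,z)\mapsto(-y,z')$. Let $\Lambda_i$ be the factor by which the joint density of labels, latent vectors and graph changes when the map is applied to node $i$. Put $\Lambda=\sum_i\Lambda_i$.

**Lemma 4.** *For $n\ge3$, $x>0$ and any estimator,*
$$\mathbb P(\hat Y\ne\pm Y^*)\ge\frac x{1+x}\,\mathbb P(\Lambda\ge x).$$

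*Proof.* Let $Y^{(i)}$ be $Y^*$ with coordinate $i$ negated. The events $\hat Y=\pm Y^{(i)}$ are disjoint, and each is a failure. By a change of variables, the failure probability $\varepsilon$ satisfies
$$\varepsilon\ge\mathbb E[\Lambda;\hat Y=\pm Y^*]\ge x\big(\mathbb P(\Lambda\ge x)-\varepsilon\big).\qquad∎$$

Assume that $nP_n\to\lambda\in(0,\infty]$ and that $nb$ converges in $[0,\infty]$. It suffices to show that $\mathbb P(\Lambda\ge c)\ge c$, and that $\Lambda\to\infty$ in probability if $\lambda=\infty$.

For the first map, $\Lambda_i\ge1$ whenever $y_it_i<0$, so $\Lambda$ dominates $\mathrm{Bin}(n,b)$. This finishes the proof unless
$$b=O(1/n)\quad\text{and}\quad b=o(P_n).$$
From now on we assume these two relations and use the second map. It preserves the prior density, so $\Lambda_i$ is the likelihood ratio of the edges at $i$.

### B.2 The Case $\sigma>\sigma_0$ or $p<n^{-2}$

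For fixed $\eta\in(0,1)$, the set $\{t\ge0,\ np_+\le\eta\}$ has $F_+$-measure at least $c_\eta P_n$. If $\sigma>\sigma_0$, this follows from (5) and Lemma 1(d). If $p<n^{-2}$, it follows from Markov's inequality.

Choose a subset of measure $\beta/n$, and call node $i$ *low* if $y_iz_i$ lies in it. The number of low nodes is $\mathrm{Bin}(n,\beta/n)$.

Given that $i$ is low, both its degree and $\sum_{j\ne i}k(z_i',z_j)$ have mean at most $\eta$. With probability at least $1-3\eta$, it is isolated and that sum is at most $1/2$. In that event
$$\Lambda_i\ge\prod_{j\ne i}\big(1-k(z_i',z_j)\big)\ge1/2.$$

If $\lambda<\infty$, take $\eta=1/12$ and a small constant $\beta\le1$. Then $\mathbb P(\Lambda\ge1/2)\ge1-e^{-\beta}-\beta/4\ge\beta/4$.

If $\lambda=\infty$, take any large constant $\beta$ and $\eta=\beta^{-2}$. Then $\mathbb P(\Lambda\ge\beta/4)\ge1-7/\beta$.

### B.3 The Case $\sigma\le\sigma_0$ and $p\ge n^{-2}$

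**Step 1: relevant positions.** Let $R$ be the set of $z$ satisfying
$$t\ge m/L,\qquad Nh\le2L,\qquad p_+\ge p/H,\qquad \mathbb P_x\big(e^{-\|z^\perp-x^\perp\|^2}>pH\big)\le n^{-5}.$$
Fix $z\in R$. By (3), $p_+\le p_-+\sqrt h\le1-c$. Since $(\sqrt{p_+}-\sqrt{p_-})^2=4\sqrt{p_+p_-}\sinh^2(tm/a)$ and $m^2\ge\sigma^2L$, we also get
$$\sigma^2t^2\sqrt{p_+p_-}\le C/n.\tag{6}$$

Let $x\sim F_\pm$, $k=k(z,x)$ and $k'=k(z',x)$. A Gaussian integral gives $\mathbb E\sqrt{kk'}=e^{-\rho t^2}\sqrt{p_+p_-}$. So (3) and (6) imply
$$\mathbb E(\sqrt k-\sqrt{k'})^2\le CL/n.\tag{7}$$
We claim that also
$$\mathbb P\big(\max(k,k')>1-c\big)\le n^{-5},\qquad \operatorname{Var}k\le4p_\pm/L^2,\qquad\operatorname{Var}(k-k')\le C/n.\tag{8}$$

Suppose first that $\sigma>L^{-2}$. Then $\Delta\ge cL^{-3}$ and $h\ge cp_+\Delta^2/L^2$, so $p_+\le CL^9/n$. The first claim follows from $pH\le p_+H^2=o(1)$. The other two follow from
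$$\mathbb Ek^2=(1+4\sigma^2)^{-d/2}e^{-2\|z\mp\mu\|^2/(1+4\sigma^2)}\le p_\pm^{3/2},$$
which holds for $\sigma\le1/4$, and from the same bound at $z'$.

Suppose instead that $\sigma\le L^{-2}$. Then $H=1+o(1)$, which gives the first claim. The Poincaré inequality and $\|\nabla k\|^2\le4k$ give the second. Where $k\ge k'$, write
$$\nabla(k-k')=2(z-x)(k-k')+2(z-z')k',$$
and use the symmetric formula elsewhere. This yields
$$\|\nabla(k-k')\|^2\le C(\sqrt k-\sqrt{k'})^2+Ct^2\sqrt{kk'}.$$
The third claim follows from the Poincaré inequality, (6) and (7).

**Step 2: a second moment.** Let $M=\lfloor n/2-n^{2/3}\rfloor$. With probability $1-o(1)$ both classes have more than $M$ nodes; condition on such labels. Fix a set $V_+$ of $M+1$ positive nodes, including nodes $1$ and $2$ after renumbering, and a set $V_-$ of $M$ negative nodes.

For $i\in V_+$, let $X^{(i)}$ be its number of neighbors in $V_+$ minus its number in $V_-$. Put
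$$\omega_i=\mathbf 1\{z_i\in R\}\min\big(1,r(z_i)^{2X^{(i)}}\big),\qquad\Omega=\sum_{i\in V_+}\omega_i.$$
By Lemmas 1(a), 1(e) and 2(b),
$$\mathbb E\omega_1\ge P_n-Cb-Cn^{-2}=(1-o(1))P_n.$$

By (4), $\mathbb E\omega_1\omega_2$ is the integral, over $z_1,z_2\in R$ and their independent angles, of
$$\big(1+k(z_1,z_2)(\zeta_1\zeta_2-1)\big)\,J_-\,(J_+J_-)^{M-1},\tag{9}$$
where
$$J_\pm=\int\prod_{i=1}^2\big(1+k(z_i,x)(\zeta_i^{\pm1}-1)\big)\,dF_\pm(x).$$
On $R$ we have $p_\pm|\zeta^{\pm1}-1|^2\le C\xi$. Bounding the covariance of $k(z_1,x)$ and $k(z_2,x)$ by (8), we obtain
$$J_-=1+O(\sqrt{\xi_1}+\sqrt{\xi_2}),\qquad J_+J_-=(1-\xi_1)(1-\xi_2)+O\big((\xi_1+\xi_2)/L^2\big).$$

If $M(\xi_1+\xi_2)>5L$, then (9) is $O(n^{-4})$. Otherwise its last two factors multiply to $(1+o(1))(1-\xi_1)^M(1-\xi_2)^M$. In that case, outside an event of probability $n^{-10}$,
$$k(z_1,z_2)\,|\zeta_1\zeta_2-1|\le CpH\sqrt{LH/(np)}=o(1).$$
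Hence $\mathbb E\omega_1\omega_2=(1+o(1))(\mathbb E\omega_1)^2$, and $\operatorname{Var}\Omega\le\mathbb E\Omega+o((\mathbb E\Omega)^2)$.

By the Paley–Zygmund inequality, $\mathbb P(\Omega\ge\mathbb E\Omega/2)\ge c$. By Chebyshev's inequality, this probability tends to one if $\lambda=\infty$.

**Step 3: the effect of the other latent vectors.** Reweight the probability measure by $\omega_1/\mathbb E\omega_1$. Condition on $z_1=z$ and on the edges between node $1$ and $V_+\cup V_-$. The other latent vectors are then independent. For $j\in V_\pm\setminus\{1\}$, the density of $z_j$ relative to $F_\pm$ is $k/p_\pm$ for a neighbor, and $(1-k)/(1-p_\pm)$ for a non-neighbor.

Let $x_j$ be the corresponding density for $z'$ divided by that for $z$, evaluated at $z_j$. For $j\notin V_+\cup V_-$, let $x_j$ be the factor of $\Lambda_1$ belonging to $A_{1j}$. Then
$$\Lambda_1=r^{2X^{(1)}}\prod_{j\ne1}x_j\ge\omega_1\prod_{j\ne1}x_j.$$
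The $x_j$ are conditionally independent with mean one. We show that $\sum_j\log x_j$ is bounded below in probability, treating three groups of nodes.

*Neighbors in $V_+\cup V_-$.* Both laws are Gaussian with covariance $\sigma^2I/a$, and their means are $2\rho t$ apart. If there are $D$ such neighbors, their contribution is $N(-v/2,v)$ with $v=8\rho t^2D$.

The reweighted law of the two neighbor counts $(B,B')$ is symmetric under exchange. Size-biasing $B'$ and applying Lemma 2(a) therefore give
$$\mathbb E[D\mid z]\le\frac{2Mp_-\,\mathbb E\min(1,r^{2(X_M-1)})}{Q_M}\le\frac{2Mp_-}{r}\le Cn\sqrt{p_+p_-},$$
where $X_M$ has its original law. By (6), $v$ has bounded mean.

*Non-neighbors in $V_+\cup V_-$.* The difference of the two densities has mean zero under $F_\pm$. Its second moment is at most
$$C\operatorname{Var}(k-k')+C(p_+-p_-)^2\operatorname{Var}k\le C/n.$$
With the first claim in (8), this gives
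$$2\,\mathbb E(1-\sqrt{x_j})=\mathbb E(1-\sqrt{x_j})^2\le C/n.$$
So $\sum(1-\sqrt{x_j})$ and $\sum(1-\sqrt{x_j})^2$ are bounded in probability. By (8), with probability $1-o(1)$ all these $x_j$ are at least $c$. It remains to use $-\log x\le2(1-\sqrt x)+C(1-\sqrt x)^2$ for $x\ge c$.

*The remaining $O(n^{2/3})$ nodes.* By (7) and (8), $\mathbb E(1-\sqrt{x_j})^2\le CL/n$. Their product therefore tends to one in probability.

**Step 4: conclusion.** Return to the original measure. By Step 3, for each $\varepsilon>0$ there is $\eta>0$ such that
$$\mathbb E\sum_{i\in V_+}\omega_i\mathbf 1\{\Lambda_i<\eta\omega_i\}\le\varepsilon\,\mathbb E\Omega.$$
Markov's inequality gives
$$\mathbb P(\Lambda\ge\eta\,\mathbb E\Omega/4)\ge\mathbb P(\Omega\ge\mathbb E\Omega/2)-4\varepsilon.$$
Since $\mathbb E\Omega\ge(1/2-o(1))nP_n$, Step 2 and Lemma 4 finish the proof. ∎

## Appendix C. Proof of Theorem 1, Part 1

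Assume $nP_n\to0$. Lemmas 1–3 give
$$b+G(1/n)=o(1/n),\qquad np\Delta^2\ge cL,\qquad\mathbb E[e^{-Nh};t>0]\le n^{-1+o(1)},\tag{10}$$
$$G(n^{\rho/4-1})\le n^{-1/2},\qquad np\ge n^{\rho/4}/2.\tag{11}$$

We also have $a=o(L)$. To see this, let $x$ be the upper $1/n$-quantile of $N(0,1)$, so that $x^2\le2L$ and $e^{-x^2/2}\le C\sqrt L/n$. If $t\ge m+\sigma x$, then $np_+\le C\sqrt{L/a}\,e^{L/a}$. Thus $a\ge cL$ would imply $G(C/n)\ge1/n$, contrary to Lemma 3.

Say that a classifier is *$(\alpha,\delta)$-accurate* if there are an event $E$ and a sign $\varsigma$, determined by the labels, latent vectors and edges in the training set, such that
$$\mathbb P(E^c)\le\alpha,\qquad\mathbb P\big(E,\ \text{a new node $i$ is not labelled }\varsigma y_i\big)\le\delta.$$
Cross-fit such a classifier with $\ell$ folds. By a union bound and Markov's inequality, the probability of at least $s$ errors, up to a global sign, is at most
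$$\ell(\alpha+\delta)+n\delta/s.\tag{12}$$
Below we take $\varsigma=1$ and $y_i=1$. The other cases are symmetric.

### C.1 The Kernel Operator

The kernel $k$ is positive definite, so $k(z,x)=\langle\phi(z),\phi(x)\rangle$ for unit vectors $\phi(z)$ in a Hilbert space $\mathcal H$. Put
$$\phi_\pm=\int\phi\,dF_\pm,\qquad\psi_\pm(z)=\phi(z)-p_\pm(z)\phi_\pm/p.$$
Then $\|\phi_\pm\|^2=p$ and $\langle\phi_+,\phi_-\rangle=q$. The vector $\psi_\pm(z)$ is the component of $\phi(z)$ orthogonal to $\phi_\pm$.

Define
$$d\pi=\frac{p_+}p\,dF_+,\qquad Tg(z)=\frac1{p_+(z)}\int k(z,x)g(x)\,dF_+(x).$$
Completing squares shows that $\pi=N_d(\mu,\sigma^2I/(1+\rho))$ and that $T$ has transition law $N_d(\mu+\rho(z-\mu),\sigma^2I/a)$. So $T$ is the Ornstein–Uhlenbeck operator $T_\rho$ of $\pi$, where $T_\lambda$ multiplies Hermite polynomials of degree $j$ by $\lambda^j$.

Nelson's theorem [16] states that $\|T_\lambda g\|_{L^\nu(\pi)}\le\|g\|_{L^2(\pi)}$ when $\nu\ge2$ and $\lambda^2(\nu-1)\le1$.

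**Lemma 5.** *For $f\in\mathcal H$ and $2\le\nu\le1+1/\rho$,*
$$\big\|\langle f,\psi_+\rangle/p_+\big\|_{L^\nu(\pi)}\le\sqrt{\rho(\nu-1)/p}\ \|f\|.$$

*Proof.* For bounded $g$, put $J^*g=p^{-1/2}\int g\phi\,dF_+$. Since $\|J^*g\|^2=\langle g,Tg\rangle_\pi$, this extends to a bounded operator on $L^2(\pi)$. Its adjoint is $Jf=\sqrt p\,\langle f,\phi\rangle/p_+$, and $JJ^*=T$.

The polar decomposition gives $Jf=T_{\sqrt\rho}\,g_0$ with $\|g_0\|_2\le\|f\|$. The function in the lemma is $p^{-1/2}(Jf-\int Jf\,d\pi)$. Now factor
$$T_{\sqrt\rho}=T_{1/\sqrt{\nu-1}}\,T_{\sqrt{\rho(\nu-1)}}.$$
The right factor has norm $\sqrt{\rho(\nu-1)}$ on mean-zero functions. Nelson's theorem applies to the left factor. ∎

### C.2 The Initial Guess

Let $|S|=M$, and suppose $Mp\Delta^2\ge cL$. For $i\in S$, write $\phi_i=\phi(z_i)$, $\psi_i=\psi_{y_i}(z_i)$ and $\theta_i=p_{y_i}(z_i)$. Let $\sum_\pm$ denote summation over one class. Put
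$$s_\pm=\sum\nolimits_\pm\phi_i,\qquad s=s_++s_-,\qquad\chi=\tfrac M2(\phi_+-\phi_-),$$
$$\Gamma=M^2p\Delta=2\|\chi\|^2,\qquad\varepsilon=(Mp\Delta^2)^{-1/4}.$$
Let $\mathsf K=(k(z_i,z_j))_{i,j\in S}$. For a matrix $E$, let $\|E\|_\square=\max x^\top Ex'$ over sign vectors $x,x'$. Grothendieck's inequality (see [9]) states that $|\sum E_{ij}\langle v_i,v_j'\rangle|\le2\|E\|_\square$ for vectors of norm at most one.

**Lemma 6.** *With probability $1-o(1/L)$,*
$$\|s_\pm-\tfrac M2\phi_\pm\|\le C\varepsilon\sqrt\Gamma,\qquad\|A_S-\mathsf K\|_\square\le C\varepsilon^2\Gamma,\tag{13}$$
*and, for all $w\in\mathbb R^S$,*
$$\Big\|\sum\nolimits_\pm w_i\psi_i\Big\|^2\le\frac{\rho M}2\sum\nolimits_\pm\theta_iw_i^2+C\varepsilon\Gamma\|w\|_\infty^2.\tag{14}$$

*Proof.* Each estimate below fails with probability at most $Ce^{-c/\varepsilon^2}=o(1/L)$.

The first norm in (13) has mean at most $\sqrt M$. By bounded differences, it is at most $C\sqrt M/\varepsilon\le C\varepsilon\sqrt\Gamma$. Consequently $\|s_\pm\|\le M\sqrt p$ and $\mathbf 1^\top\mathsf K\mathbf 1=\|s\|^2\asymp M^2p$.

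Given the latent vectors, Bernstein's inequality and a union bound over $4^M$ pairs of sign vectors bound the second norm by $CM\sqrt{Mp}=C\varepsilon^2\Gamma$.

For (14), consider the positive class and assume $\|w\|_\infty\le1$. Define
$$g_i(x)=\mathbf 1\{y_i=1\}\max_{|w|\le1}\big(2xw-\rho M\theta_iw^2/2\big).$$
This function is $2$-Lipschitz, vanishes at zero, and is at most $\mathbf 1\{y_i=1\}\,2x^2/(\rho M\theta_i)$. Lemma 5 with $\nu=2$ gives $\mathbb E\sum_ig_i(\langle f,\psi_i\rangle)\le\|f\|^2$ for each fixed $f$.

Over the ball $\|f\|\le M\sqrt p$, symmetrization and the contraction principle [13, Theorem 4.12] bound the expected maximal deviation of this sum from its mean by $CM\sqrt{Mp}$. Bounded differences then give
$$\sum_ig_i(\langle f,\psi_i\rangle)\le\|f\|^2+C\varepsilon\Gamma\quad\text{throughout the ball.}$$

The vector $f=\sum_+w_i\psi_i$ lies in the ball. Indeed, it is a projection of $\sum_+w_i\phi_i$, whose norm is at most $\|s_+\|$ because $k\ge0$. Finally,
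$$2\|f\|^2=\sum\nolimits_+2w_i\langle f,\psi_i\rangle\le\sum_ig_i(\langle f,\psi_i\rangle)+\frac{\rho M}2\sum\nolimits_+\theta_iw_i^2,$$
which proves (14). ∎

**Lemma 7.** *On the event of Lemma 6, the vector $x=\mathrm{SDP}(S)$ satisfies the following, after a possible change of sign.*

(a) *If $n^\rho\le L^{100}$ and $M\ge cn$, put $\delta=L^{-1/8}$. The centering constant satisfies $\gamma=O(\delta)$, and $f=\sum_j(x_j-\gamma)\phi_j-\chi$ satisfies*
$$\|f\|\le C\delta\sqrt\Gamma,\qquad|\langle f,\phi_+\rangle|\le C\delta Mp\Delta.$$

(b) *If $n^\rho>L^{100}$ and $M\ge cn/L^2$, then*
$$\sum_j\theta_j\mathbf 1\{x_jy_j\le0\}\le CL^4n^{-\rho/16}Mp.$$

The hypothesis $Mp\Delta^2\ge cL$ holds in both cases, by (10), (11) and Lemma 1(b).

*Proof.* Consider any vectors $v_i$ of norm at most one; scalars are allowed. Let $\bar v_\pm$ be their $\theta$-weighted class means, and put
$$v^*=\frac{\bar v_+-\bar v_-}2,\qquad\Psi_\pm=\sum\nolimits_\pm\psi_i\otimes(v_i-\bar v_\pm).$$
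By (13), $\sum_\pm\theta_i=\langle s_\pm,\phi_\pm\rangle=(1+O(\varepsilon))Mp/2$. By the choice of the means,
$$\Xi_\pm:=\sum\nolimits_\pm\phi_i\otimes v_i=s_\pm\otimes\bar v_\pm+\Psi_\pm.\tag{15}$$

Replacing $A_S$ by $\mathsf K$ changes $W$ by $O(\varepsilon^2\Gamma)$ in $\|\cdot\|_\square$. Let $\Pi$ be the projection orthogonal to $s$, acting on the first tensor factor. Grothendieck's inequality gives
$$\mathcal M(v)=\|\Pi(\Xi_++\Xi_-)\|^2+O(\varepsilon^2\Gamma).\tag{16}$$

The vector $v^*$ is a convex combination of the vectors $\pm v_l$. Hence one of the candidates $x=(\langle v_j,v_l\rangle)_j$ has
$$|x^*|=|\langle v^*,v_l\rangle|\ge\|v^*\|^2.\tag{17}$$

(a) Since $\chi\perp\phi_++\phi_-$, we have $\langle\chi,s\rangle=O(\varepsilon\Gamma)$. It follows that $\Pi s_\pm=\pm\chi/2+O(\varepsilon\sqrt\Gamma)$.

Here $\rho/\Delta\le C(\log L)/L$ and $\varepsilon\le C\delta^2$. So (14) and Grothendieck's inequality give $\|\Psi_\pm\|\le C\delta\sqrt\Gamma$. Therefore, for every $v$,
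$$\Pi(\Xi_++\Xi_-)=\chi\otimes v^*+O(\delta\sqrt\Gamma),\qquad\mathcal M(v)=\big(\|v^*\|^2+O(\delta)\big)\Gamma/2.$$
Comparison with $v_i=y_i$ shows that the computed optimizer has $\|v^*\|\ge1-C\delta$. By (17), the selected $x$ has $x^*\ge1-C\delta$, up to sign.

Put $g=\sum_j(x_j-\gamma)\phi_j$. The choice of $\gamma$ gives
$$\langle g,s\rangle=(x-\gamma\mathbf 1)^\top(\mathsf K-A_S)\mathbf 1=O(\varepsilon^2\Gamma).$$
Hence $g=\Pi g+O(\varepsilon^2\sqrt\Gamma)=\chi+O(\delta\sqrt\Gamma)$, which bounds $\|f\|$.

Next, $M\phi_+=s+O(\sqrt\Gamma)$ and $\langle f,s\rangle=O(\varepsilon\Gamma)$. These give the bound on $\langle f,\phi_+\rangle$. Finally, (15) gives $\sum_jx_j\phi_j=\chi+O(\delta M\sqrt p)$. Subtracting $g$ shows that $\gamma=O(\delta)$.

(b) Put $\eta=L\varepsilon+q/p\le CL^{3/2}n^{-\rho/16}$. In this paragraph, $\approx$ means equality up to $O(\eta M^2p)$. Since $k\ge0$,
$$|\langle\Xi_+,\Xi_-\rangle|\le\langle s_+,s_-\rangle\approx0,\qquad\|\Xi_\pm\|\le\|s_\pm\|.$$
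Using also (13), (15) and $\psi_i\perp\phi_{y_i}$, we find
$$\|\Xi_\pm\|^2\approx\tfrac{M^2p}4\|\bar v_\pm\|^2+\|\Psi_\pm\|^2,\qquad\sum_i\langle s,\phi_i\rangle v_i\approx\tfrac{M^2p}4(\bar v_++\bar v_-),\qquad\|s\|^2\approx\tfrac{M^2p}2.$$
Substituting in (16) gives
$$\mathcal M(v)\approx\tfrac{M^2p}2\|v^*\|^2+\|\Psi_+\|^2+\|\Psi_-\|^2.$$

Apply (14) to $w_i=\langle g,v_i-\bar v_{y_i}\rangle$, where $g$ is a standard Gaussian vector, and average over $g$. Since $\mathbb E\|w\|_\infty^2\le CL$,
$$\|\Psi_\pm\|^2\le\tfrac{\rho M^2p}4(1-\|\bar v_\pm\|^2)+C\eta M^2p.$$
Recall that $1-\rho=1/a$. For every $v$ we obtain
$$\|v^*\|^2-C\eta\le\frac{2\mathcal M(v)}{M^2p}\le1-\frac{1-\|v^*\|^2}a+C\eta.$$
The optimizer therefore has $1-\|v^*\|^2\le Ca\eta$. By (17), the selected $x$ has $1-x^*\le Ca^2\eta$, up to sign. Thus $\sum_j\theta_j(1-x_jy_j)\le Ca^2\eta Mp$, and $a\le L$ completes the proof. ∎

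### C.3 The Centered Vote

**Lemma 8.** *If $n^\rho\le L^{100}$ and $M=(3/4+o(1))n$, the centered vote is $(o(1/L),\,n^{-c}\Delta/H^2)$-accurate.*

*Proof.* Here $\sigma\to0$, so $H=n^{o(1)}$. Condition on training data in the event of Lemma 6.

Apply Lemma 5 with $\nu=\min(L,1/\rho)$, both to the vector $f$ of Lemma 7(a) and to $f'=s-\frac M2(\phi_++\phi_-)$. Since $\rho\nu\le C\Delta$, both resulting $L^\nu(\pi)$ norms are at most $C\delta M\Delta$. By Markov's inequality, outside a set of $\pi$-measure $L^{-\nu/20}$,
$$\langle f,\phi(z)\rangle=o(M\Delta p_+),\qquad\langle f',\phi(z)\rangle=o(Mp_+).$$

By Lemma 1(e), the exceptional set has $F_+$-measure at most $HL^{-\nu/20}+n^{-10}$. This is at most $n^{-c}$, because $\nu\ge L/(100\log L)$. If $\Delta\to0$, then $\nu=L$ and it is at most $n^{-9}$.

Take $z$ outside this set with $m/10\le t\le2m$. The restriction on $t$ costs probability at most $n^{-0.8}$. The vote is a sum of independent bounded variables. By Lemma 1(c), its mean is
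$$\langle\chi+f,\phi(z)\rangle=(1+o(1))\tfrac M2(p_+-p_-).$$
By concavity, its variance is at most $(1+o(1))M\bar k(1-\bar k)$, where
$$\bar k=\langle s,\phi(z)\rangle/M=(p_++p_-)/2+o(p_+).$$

If $\Delta\ge c$, Bernstein's inequality bounds the error by $e^{-cnp_+}\le e^{-cNh}$. By Jensen's inequality and (10), its average is at most $n^{-c'}$.

If $\Delta\to0$, then $p_-/p_+\to1$ and $r\to1$. The variance is at most $(1+o(1))Mu$, the mean is $o(Mu)$, and $h=(1+o(1))(p_+-p_-)^2/(4u)$. Bernstein's inequality now gives the bound $e^{-(3/4-o(1))Nh}$. By Jensen's inequality and (10), the total error is at most $n^{-0.7}$. This suffices, since (10) gives $\Delta\ge n^{-1/2}$. ∎

### C.4 The Relay Vote

**Lemma 9.** *Let $n^\rho>L^{100}$ and $|S|\ge0.7n$. If $\sigma\le\sigma_0$, the relay vote is $(o(1/L),\,n^{-c}\Delta/H^2)$-accurate. If $\sigma>\sigma_0$, it is $(o(1),o(1/n))$-accurate.*

*Proof.* Write $N_j=|S_j|$. Let $\mathcal F_j$ be generated by the labels, latent vectors and edges within $S_j\cup\dots\cup S_K$.

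For $j<K$, the triples consisting of label, latent vector and estimated label in $S_j$ are i.i.d. given $\mathcal F_{j+1}$. Let $e_j(z)$ be the conditional error probability of a positive node of $S_j$ at $z$, and put $\delta_j=\int e_j\,d\pi$. The index $j=0$ refers to the new node.

**One step.** Suppose $t\ge a/m$ and $Te_j(z)\le1/10$. Given $\mathcal F_{j+1}$, each node of $S_j$ casts a correct vote for a positive node at $z$ with probability at least $0.45p_+$. It casts a wrong vote with probability at most $0.1p_+$. A Chernoff bound gives
$$\mathbb E[e_{j-1}(z)\mid\mathcal F_{j+1}]\le\mathbf 1\{Te_j(z)>1/10\}+f_j(z),\tag{18}$$
where $f_j(z)=\mathbf 1\{t<a/m\}+e^{-cN_jp_+(z)}$.

Here $a/m\le m/10$ by Lemma 1(b). Together with (11), this gives $\int f_j\,dF_+\le3n^{-1/2}$. The same bound holds under $\pi$, which has the same mean as $F_+$ and a smaller variance.

Apply Nelson's theorem with $\nu=1+\rho^{-2}\ge2+2/a$. If $\delta_j\le\delta_*:=200^{-a-1}$, then
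$$\pi(Te_j>1/10)\le(100\delta_j)^{1+1/a}\le\delta_j/2.\tag{19}$$

**The first step.** Let $E_K$ be the event of Lemma 6 for $S_K$. An error at a positive node of $S_{K-1}$ with $t\ge a/m$ requires one of two events:

- Its vote with the true labels of $S_K$ is at most $N_Kp_+/10$. This has probability at most $e^{-cN_Kp_+}$.
- It has at least $N_Kp_+/20$ mislabelled positive neighbors in $S_K$.

By Markov's inequality, the conditional probability of the second event, integrated against $\pi$, is at most $20\sum_l\theta_l\mathbf 1\{x_ly_l\le0\}/(N_Kp)$. Lemma 7(b) thus gives
$$\mathbb E[\delta_{K-1};E_K]\le CL^4n^{-\rho/16}.$$

**Iteration.** Put $E_j=E_{j+1}\cap\{\delta_j\le\delta_*\}$, which belongs to $\mathcal F_{j+1}$. Put $\bar\delta_j=\mathbb E[\delta_j;E_{j+1}]$. By (18) and (19),
$$\bar\delta_{j-1}\le\tfrac12\bar\delta_j+\int f_j\,d\pi.\tag{20}$$
Hence
$$\mathbb P(E_K\setminus E_1)\le\sum_j\bar\delta_j/\delta_*\le CL^4n^{-\rho/16}/\delta_*=o(1/L).$$
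For the last equality, use $n^\rho>L^{100}$ if $a\le2$. If $a>2$, use $\rho>1/2$ and $a=o(L)$.

**Small $\sigma$.** Since $2^{-K}=o(n^{-2})$, (20) gives $\bar\delta_1\le Cn^{-1/2}$. By (18), (19) and Lemma 1(e), the new node is wrong on $E_1$ with probability at most $CHn^{-1/2}$. This suffices, because $H\le n^{1/20}$ and $\Delta\to1$.

**Large $\sigma$.** By Lemma 1(a), each node has $y_it_i<a/m$ with probability $o(1/n)$. Modify the procedure so that any such node outside $S_K$ receives its correct label. This changes the training run with probability $o(1)$. If the training run is unchanged, it changes the new node's label with probability $o(1/n)$.

The preceding argument applies to the modified procedure with $f_j=e^{-cN_jp_+}$. By (5),
$$np\int f_j\,d\pi+\int f_j\,dF_+\le Cj^CG(1/n).$$
Thus (20) gives
$$np\,\bar\delta_1\le Cn2^{-K}+C\sum_j2^{-j}j^CG(1/n)=o(1/n).$$
Every measurable set $D$ satisfies $F_+(D)\le G(1/n)+np\,\pi(D)$. By (18) and (19), the new node is therefore wrong on $E_1$ with probability $o(1/n)$. ∎

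### C.5 The Balanced Vote

**Lemma 10.** *If $\sigma\le\sigma_0$ and $|S|\ge n-n/L-2$, the balanced vote is $(o(1/L),o(1/n))$-accurate.*

*Proof.* By Lemmas 8 and 9 and (12), with probability $1-o(1/L)$ the labelling Coarse$(S)$ has at most $s=\lfloor n^{1-c}\Delta/H^2\rfloor$ errors. We may also require that both true classes exceed $M+s$ in size, where $M=\lfloor n/2-n/L\rfloor$.

Compare the actual vote $\hat X$ with the ideal vote on the first $M$ nodes of each true class. Their coefficients lie in $\{-1,0,1\}$ and differ on a set $D$ of at most $4s$ nodes.

Let $z$ be the position of the new node. At a cost of $o(1/n)$, Lemma 1 lets us assume that
$$t\ge m/L,\qquad p_+\ge p/H,\qquad k(z,z_j)\le pH\ \text{ for all }j\in S.$$
Put $\lambda=4spH$. Since $1-r\ge\Delta/(2L)$,
$$\lambda\le n^{1-c'}u(1-r).\tag{21}$$

**Removing the training errors.** Condition on the training data and on $z$. Resample the edges from the new node to $D$, and let $X'$ be the ideal vote after resampling. Let $U$ and $U'$ count the original and the resampled edges to $D$. Then $X'\le\hat X+U+U'$.

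The variable $U'$ is independent of $\hat X$, and $U'\le\lfloor2\lambda\rfloor$ with probability at least $1/2$. The variable $U$ is independent of $X'$, and it is stochastically dominated by $U^*\sim\mathrm{Bin}(4s,\min(1,pH))$.

Now average over the training data, dropping the restrictions on the latent vectors and edges in $S$. Given $z$ and the labels, $X'$ has the law of $X_M$. So the error probability at $z$, on the events above, is at most
$$2\,\mathbb P\big(X_M\le U^*+\lfloor2\lambda\rfloor\big),\tag{22}$$
with $U^*$ independent of $X_M$. For every $\beta\ge1$,
$$\mathbb E\beta^{U^*+\lfloor2\lambda\rfloor}\le e^{3\lambda(\beta-1)}.$$

**Positions with $nh\le L^2$.** We claim that $\mathbb P(X_M\le j)\le\beta^jQ_M$ for all $j\ge0$, with some $\beta\ge1$ satisfying $\lambda(\beta-1)=o(1)$.

If $r\ge1/2$, take $\beta=1/r$ and use Lemma 2(a) and (21).

If $r<1/2$, then $np_+\le CL^2$ and $\lambda\le2n^{-c'}L^2$. Comparing consecutive binomial probabilities gives
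$$\mathbb P(X_M=j+1)\le\frac{Mp_+}{1-p_+}\,\mathbb P(X_M=j)\qquad(j\ge0).$$
So $\beta=1+CL^2$ works. In both cases (22) is at most $3Q_M$.

**Positions with $nh>L^2$.** For $x=(1+r)/2$,
$$\mathbb Ex^{X_M}=\big(1-u(1-x)(1-r^2/x)\big)^M\le e^{-Mh/2}.$$
Since $1/x-1\le1-r$, Markov's inequality and (21) bound (22) by
$$2\exp\big(-Mh/2+3\lambda(1-r)\big)\le n^{-2}.$$

Averaging over $z$ and applying Lemma 2(b), the total error is $C(P_n+n^{-2})+o(1/n)=o(1/n)$. ∎

Part 1 of Theorem 1 now follows from (12) with $s=1$. If $\sigma>\sigma_0$, use Lemma 9 with $\ell=4$. If $\sigma\le\sigma_0$, use Lemma 10 with $\ell=\lceil L\rceil$. The algorithm solves $O(L)$ semidefinite programs of size at most $n$ and otherwise performs polynomially many arithmetic operations. ∎

## Appendix D. Proofs of the Corollaries

### D.1 Proof of Corollary 1

Here $q\le p\le1-c$. By Lemma 3, $nP_n\to0$ if and only if $nb\to0$ and $nG(1/n)\to0$. These are the two stated conditions, by the Gaussian tail asymptotics and the formula for $p_+$.

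For fixed $\sigma$, the quantity $G(1/n)$ increases with $d$. So it suffices to treat $d/L\to\alpha\in(0,\infty)$. Then
$$G(1/n)=\mathbb P\big(\chi_d^2\ge(x+o(1))d\big),\qquad x=(2/\alpha-\log a)/\rho.$$
By Cramér's theorem this equals $n^{-I+o(1)}$. Here $I=0$ for $x\le1$, and
$$I=\frac{x-1-\log x}{\rho x+\log a}\quad\text{for }x>1.$$
For $x>1$, the inequality $I>1$ is equivalent to $x/a-1-\log(ax)>0$. This function is convex, negative at $1$ and unbounded above, so it changes sign only at $x_\sigma$. ∎

### D.2 Proof of Corollary 2

Here $m\to0$ and $H=1+o(1)$. The variable $\tau=t/m$ satisfies a large deviation principle with speed $L$ and rate $(1-\tau)^2/s_1$.

Outside an event of probability $n^{-2}$, $\tau$ is bounded, $p_+=(1+o(1))p$, and $p_+-p_-=(1+o(1))\tau(p-q)$. For $\tau>0$ this gives $Nh=(1+o(1))\tau^2L/s_2$. Moreover,
$$\min_{\tau\ge0}\Big(\frac{(1-\tau)^2}{s_1}+\frac{\tau^2}{s_2}\Big)=\frac1{s_1+s_2},\qquad b=n^{-1/s_1+o(1)}.$$
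By Laplace's principle and Lemma 2(c), $nP_n\to0$ if $s_1+s_2<1$, and $nP_n\to\infty$ if $s_1+s_2>1$. ∎

### D.3 Proof of Corollary 3

Take $\kappa\ge0$. Here $\sigma^2=(1+o(1))L/(2d)=O(L^{-2})$, $d\sigma^4\to0$ and $4m^2\to\log(\alpha/\beta)$. In particular $b\le n^{-2}$.

Write $\|z-\mu\|^2/\sigma^2=d+2x\sqrt{dL}$. Since $d/L\to\infty$, the variable $x$ satisfies a moderate deviation principle with speed $L$ and rate $x^2$. Outside an event of probability $n^{-2}$, $x$ is bounded and $t=m+o(1)$. There,
$$p_+=(1+o(1))pe^{-\kappa x},\qquad p_-=(1+o(1))qe^{-\kappa x},$$
$$Nh=(1+o(1))\tfrac L2(\sqrt\alpha-\sqrt\beta)^2e^{-\kappa x}.$$

By Laplace's principle and Lemma 2(c), $nP_n$ tends to $0$ or to $\infty$ according as
$$\min_x\Big(x^2+\tfrac12(\sqrt\alpha-\sqrt\beta)^2e^{-\kappa x}\Big)$$
is greater or less than one. The critical value of $(\sqrt\alpha-\sqrt\beta)^2$ is therefore
$$2\max_x(1-x^2)e^{\kappa x}=\frac{4e^{s-1}}{1+s}.\qquad∎$$

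### D.4 Proof of Corollary 4

Given a static graph, visit the pairs in lexicographic order. Keep each existing edge with probability $f_{ij}$, evaluated on the edges kept so far. The resulting graph, jointly with the labels, has the law in Definition 2. Every estimator for the dynamic model thus gives a randomized estimator for the static model with the same error probability. Lemma 4 applies to randomized estimators, so parts 2 and 3 of Theorem 1 carry over. ∎
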